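\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{How Independent Must Shocks Be\\ in Large Finite-State Markovian Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibria of nonatomic Markovian games are known to perform well in large finite games driven by independent shocks. We ask what remains when only every $k\geq 2$ players' shock histories are independent. State and action spaces are finite, and transitions depend on other players through the average of a $d$-dimensional integer-valued statistic. If this dependence is continuous in probability, convergence to the nonatomic trajectory is guaranteed for all games and finite horizons exactly when $k\geq 2d$. If it is $\beta$-H\"older in probability, the exact condition is $\lfloor k/2\rfloor+\beta\lceil k/2\rceil\geq d$. Below the threshold, there are games in which, with probability tending to one, every player ends in a state that the nonatomic game leaves empty. The same threshold governs the average regret of players who observe nothing about others. For players shown the population average in $r\geq 1$ periods, the exact condition becomes $k\geq 2rd$, or $2\lfloor k/2\rfloor>rd$ in the Lipschitz case. In discounted stationary games with every period reported, vanishing average regret is guaranteed exactly when $k$ tends to infinity with the population.
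\end{abstract}

\section{Introduction}\label{introduction}

In many dynamic markets, a large number of firms receive private shocks and affect one another through a few aggregates, such as the average price or the shares of firms at various inventory levels. A standard way to analyze such a market is to pass to a nonatomic game (NG), in which private shocks wash out and the aggregates move deterministically. Yang \cite{Y} justified this practice for shock-driven Markovian games whose transitions are continuous in probability. He showed that large finite games follow the NG's trajectory, and that an NG equilibrium, which ignores the aggregates, leaves players with little regret.

Two notions of independence meet in that work. The finite games have mutually independent shocks. The determinism of the NG is attributed to Sun's \cite{S06} exact law of large numbers (LLN), which asks only for essential pairwise independence. It is natural to wonder which notion the link between the two games needs. The answer matters when independence has been checked only for small groups of firms, or when a simulation derives all players' shock streams from a short common seed.

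We therefore suppose only that any $k$ players' entire shock histories have the joint distribution they would have under full independence. Already for $k=2$, each fixed bounded function of the histories obeys the LLN. The difficulty is feedback. Which function of the shocks matters in a period depends on the realized aggregate, and with $n$ players a $d$-dimensional aggregate can take on the order of $n^d$ values. Its small fluctuations may select the one function for which the LLN happens to fail. They may also tell an observant player something about his own future shocks.

For games with finitely many states and actions, we find the exact amount of independence that rules out each effect. Theorem~\ref{environment} deals with the population's trajectory and Theorem~\ref{equilibrium} with average regret. The table gives the least $k\geq 2$ that works for all games and all finite horizons, in the two extreme regularity classes.
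\begin{center}
\begin{tabular}{l|c|c}
Transitions & Trajectory, and regret & Regret when $r\geq 1$\\
(in probability) & with nothing reported & aggregates are reported\\ \hline
Continuous & $2d$ & $2rd$\\
Lipschitz & $\max\{2,d\}$ & least even integer above $rd$
\end{tabular}
\end{center}
In particular, under the continuity hypotheses of \cite{Y} on finite spaces, pairwise independence guarantees convergence of the trajectory when there are two state-action pairs, and can fail completely when there are three. Theorem~\ref{stationary-thm} treats discounted stationary games.

Section~\ref{literature} reviews related work, and Sections~\ref{setup} to~\ref{finites} set up the model. Section~\ref{results} states the transient results and Section~\ref{stationary} the stationary one. Section~\ref{discussion} examines the hypotheses, and Section~\ref{conclusion} concludes. Proofs are in the appendices.

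\section{Literature Survey}\label{literature}

Multi-period NGs with individual states go back to Jovanovic and Rosenthal \cite{JR88}. Their usefulness for large finite games was established in various settings by Weintraub, Benkard, and Van Roy \cite{WBV08}, Yang \cite{Y,Y17}, and Saldi, Ba\c{s}ar, and Raginsky \cite{SBR18}. In these works, players' random moves are conditionally independent given the current configuration. Several of them allow more general spaces than ours. On finite spaces, our positive results weaken the independence required in \cite{Y}, and our negative results show how far it can be weakened.

For a continuum of agents, Uhlig \cite{U96} and Sun \cite{S06} obtained LLNs from pairwise conditions. For finite particle systems, Coghi, Deuschel, Friz, and Maurelli \cite{CDFM20} developed a pathwise method of Tanaka's. With additive noise and Lipschitz drift, they need only convergence of the empirical distribution of the inputs, and no independence. Their dynamics are continuous for each realization of the noise. Ours are continuous only in probability, and we show that the corresponding conclusion can then fail. For static games, Kalai \cite{K04} studied robustness to revealed information under independent types, and Gradwohl and Reingold \cite{GR10} studied partial revelation under correlated types.

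Our tools come from two sources. The positive results use Kolmogorov's chaining method; see van der Vaart and Wellner \cite[Section 2.2]{VW96}. The negative results use the reduction of $k$-wise independence to a moment problem, as in Benjamini, Gurel-Gurevich, and Peled \cite{BGP} and Peled, Yadin, and Yehudayoff \cite{PYY11}. The latter determined, for fixed $k$, the order of the largest probability that $k$-wise independent bits all equal one. Our Lemma~\ref{counts} is a multinomial variant with an arbitrary target count, and its counterweight for odd $k$ mirrors the extremal distributions described there. The exponent $\lfloor k/2\rfloor$ is also familiar from the sample-space bounds of Alon, Babai, and Itai \cite{ABI86}. We know of no earlier work that identifies the order of independence needed by a game with aggregate feedback.

\section{Model Primitives}\label{setup}

Play takes place in periods $t=1,\ldots,\bar t$. The state space $S$ and action space $X$ are finite, and $\sigma_1$ is the initial state distribution. As in \cite{Y}, a player receives a shock $g\in G$ before acting and a shock $i\in I$ afterwards. Here $G$ and $I$ are complete separable metric spaces with distributions $\gamma$ and $\iota$.

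Let $\mu$ be the distribution of other players' state-action pairs. The period-$t$ payoff $\psi_t(s,x,\mu)$ is continuous in $\mu$. Transitions depend on $\mu$ through the \emph{aggregate}
\[
z(\mu)=\sum_{s,x}\phi(s,x)\,\mu(s,x),\qquad\mbox{where }\phi:S\times X\to\Z^d\mbox{ and }d\geq 1.
\]
The player's next state is $\theta_t(s,x,z(\mu),i)$, which is measurable in $i$. We take $\theta_t$ to be defined for all $z\in\R^d$. This can always be arranged by Euclidean projection onto the convex hull of $\phi(S\times X)$. Throughout, $\|\cdot\|$ is the maximum norm.

To measure continuity, put
\[
\Delta_t(z,z')=\{i\in I\mid \theta_t(s,x,z,i)\neq\theta_t(s,x,z',i)\mbox{ for some }(s,x)\},
\]
and let $\varpi(\delta)$ be the supremum of $\iota(\Delta_t(z,z'))$ over all $t$ and all $\|z-z'\|\leq\delta$. We consider the following conditions.
\begin{itemize}
\item[(C$_0$)] $\varpi(\delta)\to 0$ as $\delta\to 0$.
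\item[(C$_\beta$)] For a given $\beta\in(0,1]$, there is $L\geq 1$ with $\varpi(\delta)\leq L\delta^\beta$ for all $\delta>0$.
\end{itemize}
For $\beta\in[0,1]$, let ${\cal G}(d,\beta)$ be the class of all finite-horizon games with a $d$-dimensional aggregate that satisfy (C$_\beta$).

Arbitrary dependence on $\mu$ is covered by taking $d=|S||X|-1$ and letting $\phi$ list the indicators of all state-action pairs but one. Then (C$_0$) is assumption (S2) of \cite{Y}, and payoff continuity is its (F2). The other continuity requirements there are automatic on finite spaces.

\section{The Nonatomic Game}\label{games}

A policy is a sequence of measurable maps $x_t:S\times G\to X$. A \emph{history} is a vector $\omega=(s_1,g_1,i_1,\ldots,g_{\bar t},i_{\bar t})$ with distribution $\pi=\sigma_1\times(\gamma\times\iota)^{\bar t}$. Given a policy, a history generates an NG path through $\bar s_1=s_1$ and
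\[
\bar u_t=(\bar s_t,x_t(\bar s_t,g_t)),\qquad \bar s_{t+1}=\theta_t(\bar u_t,z_t,i_t).
\]
Here $\mu_t$ is the distribution of $\bar u_t$ and $z_t=z(\mu_t)$. We write $\sigma_t$ for the distribution of $\bar s_t$.

For a state-action pair $u$ and $t<\bar t$, let $F_t(u,i,g)=(s',x_{t+1}(s',g))$, where $s'=\theta_t(u,z_t,i)$. Define values by $V_{\bar t}(u)=\psi_{\bar t}(u,\mu_{\bar t})$ and
\begin{equation}\label{value}
V_t(u)=\psi_t(u,\mu_t)+\int_I\int_G V_{t+1}(F_t(u,i,g))\,\gamma(dg)\,\iota(di).
\end{equation}
The policy is a \emph{Markov equilibrium} if, for each $t$, the action $x_t(s,g)$ maximizes $V_t(s,\cdot)$ for $(\sigma_t\times\gamma)$-almost every $(s,g)$. On finite spaces this is equivalent to the one-time deviation criterion of \cite{Y}. We call the equilibrium \emph{statewise} if the maximization holds for every $s$ and $\gamma$-almost every $g$.

\section{Finite-player Games}\label{finites}

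In the $n$-player game, player $m$ has history $\omega_m=(s_{1m},g_{1m},i_{1m},\ldots)$. We call $(\omega_1,\ldots,\omega_n)$ a \emph{$k$-wise independent array} if any $j\leq k$ distinct players' histories have distribution $\pi^j$. Arrays for different $n$ need not be related.

Let $u_{tm}$ be player $m$'s state-action pair in period $t$. Let $\mu_{tm}$ be the empirical distribution of the other $n-1$ pairs, and put $z_{tm}=z(\mu_{tm})$. He earns $\psi_t(u_{tm},\mu_{tm})$ and moves to
\[
s_{t+1,m}=\theta_t(u_{tm},z_{tm},i_{tm}).
\]
Note that $z_{tm}$ lies in the lattice $\Lambda_n=\Z^d/(n-1)$. When all players follow the given policy, we write $\sigma_{nt}$ for the empirical distribution of their period-$t$ states.

Information is described by a fixed set $R$ of \emph{reported periods}. A \emph{deviation} for player $m$ chooses his period-$t$ action as a measurable function of his own states and shocks so far and of the reports $z_{t'm}$ with $t'\in R$ and $t'\leq t$. The shocks available to him include $g_{tm}$ but not $i_{tm}$. A \emph{one-time} deviation follows the policy outside one fixed period.

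A player's regret is the supremum of his gains in expected total payoff from one-time deviations, while all others follow the policy. Let $\Reg_n$ be the average of the $n$ players' regrets. For an exchangeable array, it is also each player's regret. With $R$ empty and independent histories, $\Reg_n\to 0$ is the second conclusion of \cite[Theorem 2]{Y}.

\section{Main Convergence Results}\label{results}

Fix $d\geq 1$, $k\geq 2$, and $\beta\in[0,1]$. Put
\[
k^-=\lfloor k/2\rfloor,\qquad k^+=\lceil k/2\rceil,\qquad \kappa=k^-+\beta k^+.
\]

\subsection{Convergence of Environments}\label{env}

The realized aggregate may be correlated with the shocks about to be used. We therefore control one period's transition at all nearby lattice points simultaneously.

\begin{proposition}\label{onestep}
Suppose $\kappa\geq d$, and fix a game in ${\cal G}(d,\beta)$ and a policy. There is a constant $C$ such that, for every $n\geq k$, every $k$-wise independent array, every $t$, and every $\delta\in[1/n,1]$,
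\[
\E\left[\max_{z\in\Lambda_n,\ \|z-z_t\|\leq\delta}\ \frac1n\sum_{m=1}^n{\bf 1}\{i_{tm}\in\Delta_t(z,z_t)\}\right]\leq\varpi(\delta)+C\delta^{\kappa/k}.
\]
\end{proposition}

Iterating this estimate gives the first half of our first main result. The second half shows that its hypothesis cannot be relaxed.

\begin{theorem}\label{environment}
(a) Suppose $\kappa\geq d$. For every game in ${\cal G}(d,\beta)$, every policy, and every sequence of $k$-wise independent arrays, $\sigma_{nt}\to\sigma_t$ in probability for $t=1,\ldots,\bar t+1$. If $\beta>0$, then
\[
\|\sigma_{nt}-\sigma_t\|=O_P\big(n^{-\beta^{t-1}/2}\big).
\]
(b) Suppose $\kappa<d$, and let $\bar t>k/(d-\kappa)$. There are a game in ${\cal G}(d,\beta)$ with horizon $\bar t$, states $0,1,\ldots,d$, and a single action, and a sequence of exchangeable $k$-wise independent arrays, such that
\[
\sigma_{\bar t+1}(\{0\})=1\qquad\mbox{while}\qquad\lim_{n\to\infty}\Pp\big(\sigma_{n,\bar t+1}(\{1\})=1\big)=1.
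\]
\end{theorem}

The condition $\kappa\geq d$ reads $k\geq 2d$ for $\beta=0$ and $k\geq d$ for $\beta=1$. In the game of part (b), the initial state counts deviate from their means by the usual order $n^{1/2}$. In each period, the exact value of the deviation selects an atypical feature of the shocks, which produces a deviation of a larger polynomial order. After finitely many periods the whole population is involved.

\subsection{Convergence of Equilibria}\label{eq}

Even when the trajectory converges, reports may help a player forecast his own shocks. Our second main result accounts for both sources of regret.

\begin{theorem}\label{equilibrium}
Let $r\geq 0$ be an integer. The following are equivalent.
\begin{itemize}
\item[(i)] $\Reg_n\to 0$ for every game in ${\cal G}(d,\beta)$, every set of at most $r$ reported periods, every Markov equilibrium, and every sequence of $k$-wise independent arrays.
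\item[(ii)] The parameters satisfy
\begin{equation}\label{threshold}
\begin{cases}
\kappa\geq d, & \mbox{if }r=0,\\
k^-\geq rd, & \mbox{if }r\geq 1\mbox{ and }\beta<1,\\
2k^->rd, & \mbox{if }r\geq 1\mbox{ and }\beta=1.
\end{cases}
\end{equation}
\end{itemize}
Under (\ref{threshold}), the average regret of a statewise equilibrium vanishes even when all deviations are allowed. When (\ref{threshold}) fails, there is a counterexample with a statewise equilibrium, exchangeable arrays, and $\liminf_n\Reg_n>0$.
\end{theorem}

Under full independence, an NG equilibrium is asymptotically unaffected by the publication of aggregates. Under limited independence, the order needed for this guarantee grows linearly with the number of reports.

\section{A Stationary Situation}\label{stationary}

Now let the horizon be infinite, with $\psi_t=\alpha^{t-1}\psi$ for some $\alpha\in[0,1)$ and $\theta_t=\theta$. Consider a time-independent policy $x$ and an initial distribution $\sigma$ that is invariant under it in the NG. Then $\mu_t=\mu$ and $F_t=F$ do not depend on $t$, and there is a unique solution to
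\[
V(u)=\psi(u,\mu)+\alpha\int_I\int_G V(F(u,i,g))\,\gamma(dg)\,\iota(di).
\]
The pair $(x,\sigma)$ is a \emph{stationary equilibrium} if $x(s,g)$ maximizes $V(s,\cdot)$ for $(\sigma\times\gamma)$-almost every $(s,g)$. Arrays and regrets are defined as before, using infinite histories.

\begin{theorem}\label{stationary-thm}
Consider discounted stationary games with finite state and action spaces and a $d$-dimensional aggregate, satisfying (C$_\beta$).

(a) If at most $r$ periods are reported and (\ref{threshold}) holds, then $\Reg_n\to 0$ for every stationary equilibrium and every sequence of $k$-wise independent arrays.

(b) Suppose every period is reported, and let integers $k_n\geq 2$ be given. Then $\Reg_n\to 0$ for all such games, all stationary equilibria, and all sequences of $k_n$-wise independent arrays if and only if $k_n\to\infty$.
\end{theorem}

Thus no fixed order of independence protects all stationary games against fully reported aggregates, while an arbitrarily slowly growing order does.

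\section{Discussion}\label{discussion}

The failure in Theorem~\ref{environment}(b) needs dependence across time at the population level. Suppose each vector $(i_{tm})_m$ is independent of all earlier draws. Then we can condition on the realized aggregates in the proof of Lemma~\ref{exceptional}, and Proposition~\ref{onestep} is not needed. Pairwise independence then gives convergence of environments. In our examples, this independence across time holds within every group of $k$ players, but not for the population.

The failure also needs transitions that are continuous only in probability. Suppose instead that, for $\iota$-almost every $i$, each $\theta_t(s,x,\cdot,i)$ is continuous at $z_t$. The union of the sets $\Delta_t(z,z_t)$ over rational $z$ within $\delta$ of $z_t$ then has measure tending to zero with $\delta$. That measure bounds the left-hand side of Proposition~\ref{onestep}. So pairwise independence again suffices for environments, and for regret when $r=0$, in line with \cite{CDFM20}. The thresholds for $r\geq 1$ do not improve in this way. Their counterexamples compare one uniform shock with continuous cutoffs, and so are almost surely continuous at every $z$.

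Finally, some discreteness is necessary. On the general spaces of \cite{Y}, even $(n-1)$-wise independence is insufficient, because null sets can be exploited. Let $S=I=\{0,1\}^{\mathbb N}$ carry the fair-coin distribution, and let there be one action. Let $U(s,\mu)$ be the sum modulo 2 of $s$ and the atoms of $\mu$ if these are finitely many, and $s$ otherwise. Split $U$ into disjoint infinite subsequences $U^1,U^2,\ldots$. Send a player to the all-one state if $i\in\{U^1,U^2,\ldots\}$, and to the all-zero state otherwise. For each $(s,\mu)$ the outcome is almost surely the all-zero state, so (S1) and (S2) of \cite{Y} hold. Now draw initial states independently, let $U$ be their sum, and put $i_{1m}=U^m$. Since $U$ is uniform and independent of any $n-1$ of the states, any $n-1$ histories have the product distribution. Yet almost surely every player moves to the all-one state.

\section{Concluding Remarks}\label{conclusion}

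For finite-state, finite-action Markovian games, the independence needed to justify the NG approximation is set by the dimension of the aggregate, the regularity of transitions, and the number of reports. Our thresholds are worst-case statements over all games and finite horizons, and a particular game or a short horizon may need less. We have not determined the exact thresholds at each fixed horizon, nor whether condition (\ref{threshold}) is necessary in Theorem~\ref{stationary-thm}(a).

\bigskip
\noindent{\bf\Large Appendices}
\appendix
\numberwithin{equation}{section}

\section{Technical Developments in Section~\ref{env}}\label{app-a}

In all appendices, $c$ and $C$ denote positive constants that do not depend on $n$ or on the array, and may change from line to line. We write $a\asymp b$ when $cb\leq a\leq Cb$.

\begin{lemma}\label{moments}
Let $Y_1,\ldots,Y_n$ be $k$-wise independent, with average $\bar Y$.

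(a) If they are centered and bounded by a constant, then $\E|\bar Y|^{2k^-}\leq Cn^{-k^-}$.

(b) If they are Bernoulli with mean $p\leq\bar p$, where $n\bar p\geq 1$, then $\E|\bar Y-p|^k\leq C\bar p^{\,k^+}n^{-k^-}$.
\end{lemma}
\noindent{\bf Proof: }Expand the $j$th power of the centered sum, where $j\leq k$. A term has mean zero unless each of its indices is repeated, in which case it has at most $\lfloor j/2\rfloor$ distinct indices. This proves (a).

For (b), put $W=\sum_m(Y_m-p)$. Each distinct index contributes a factor of absolute value at most $p$, so $|\E W^j|\leq C(n\bar p)^{\lfloor j/2\rfloor}$. This settles even $k$. For odd $k$, the bound $W\geq -np$ gives $|W|^k\leq W^k+2npW^{k-1}$. Hence $\E|W|^k\leq C(n\bar p)^{k^+}$ in this case too.\qed

\noindent{\bf Proof of Proposition~\ref{onestep}: }Put $A(z)=\Delta_t(z,z_t)$ and
\[
W(z)=\frac1n\sum_m{\bf 1}\{i_{tm}\in A(z)\}-\iota(A(z)).
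\]
Then $W(z_t)=0$. The symmetric difference of $A(z)$ and $A(z')$ lies in $\Delta_t(z,z')$. Suppose $\|z-z'\|\leq h$ with $h\geq 1/n$. Apply Lemma~\ref{moments}(b) to $A(z)\setminus A(z')$ and to $A(z')\setminus A(z)$, with $\bar p=Lh^\beta$, or $\bar p=1$ if $\beta=0$. We obtain
\[
\E|W(z)-W(z')|^k\leq Ch^{\beta k^+}n^{-k^-}.
\]

Let $\delta_j=2^{-j}\delta$, and let $J$ be the largest $j$ with $\delta_j\geq 1/n$. For $j\leq J$, take a $\delta_j$-net ${\cal N}_j$ of the ball $\{z\mid\|z-z_t\|\leq\delta\}$ with $2^{jd}$ points, where ${\cal N}_0=\{z_t\}$. Let ${\cal N}_{J+1}$ consist of the points of $\Lambda_n$ in the ball; there are at most $C2^{Jd}$ of them. Link each point of ${\cal N}_{j+1}$ to a point of ${\cal N}_j$ within distance $\delta_j$. At each level, bound the largest $k$th power of an increment by the sum of all of them. This gives
\[
\E\max_{{\cal N}_{J+1}}|W|\leq C\sum_{j=0}^J\left(2^{jd}\delta_j^{\beta k^+}n^{-k^-}\right)^{1/k}
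\leq C\delta^{\kappa/k}\sum_{j=0}^J(n\delta_j)^{-k^-/k}\leq C\delta^{\kappa/k},
\]
where the second step uses $2^{jd}\leq(\delta/\delta_j)^\kappa$. Finally, $\iota(A(z))\leq\varpi(\delta)$ on the ball.\qed

We next iterate this estimate in a form that also covers every unilateral deviation. A \emph{script} is a sequence $\chi=(\chi_t,\chi'_t)_{t\leq\bar t}$ with $\chi_t,\chi'_t\in S\times X$. In the \emph{$\chi$-system}, all $n$ players follow the policy using their own histories, but in period $t$ player $l$ faces the aggregate
\begin{equation}\label{script}
\frac{N^\chi_t-\phi(u^\chi_{tl})+\phi(\chi_t)-\phi(\chi'_t)}{n-1},\qquad\mbox{where }N^\chi_t=\sum_{m=1}^n\phi(u^\chi_{tm}).
\end{equation}
Here $u^\chi_{tl}$ is his state-action pair in that system. The period-$t$ pairs depend on the script only through its entries before $t$. Any script with $\chi_t=\chi'_t$ for all $t$ reproduces the game without deviations.

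Let ${\cal Z}_t$ be the random set of $z\in\Lambda_n$ such that $\|(n-1)z-N^\chi_t\|\leq 3\max\|\phi\|$ for some script $\chi$. Its size is bounded independently of $n$, and it contains all the aggregates in (\ref{script}). Put $\rho_t=\max_{z\in{\cal Z}_t}\|z-z_t\|$, and define the set of \emph{exceptional} players
\[
E_t=\{l\mid i_{t'l}\in\Delta_{t'}(z,z_{t'})\mbox{ for some }t'<t\mbox{ and some }z\in{\cal Z}_{t'}\}.
\]
By induction on time, a player $l\notin E_t$ follows his NG path $(\bar s_{t'l},\bar u_{t'l})$ through period $t$ in every $\chi$-system.

\begin{lemma}\label{exceptional}
Suppose $\kappa\geq d$. Then $|E_t|/n$ for $t\leq\bar t+1$, and $\rho_t$ for $t\leq\bar t$, tend to zero in probability. If $\beta>0$, both are $O_P(n^{-\beta^{t-1}/2})$.
\end{lemma}
\noindent{\bf Proof: }The NG paths are pairwise independent, so Chebyshev's inequality gives
\begin{equation}\label{rec1}
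\rho_t\leq C|E_t|/n+O_P(n^{-1/2}).
\end{equation}
For $\delta\in[1/n,1]$ and $\eta>0$, Proposition~\ref{onestep}, the bound on $|{\cal Z}_t|$, and Markov's inequality give
\begin{equation}\label{rec2}
\Pp(|E_{t+1}|-|E_t|>\eta n)\leq\Pp(\rho_t>\delta)+C\,\frac{\varpi(\delta)+\delta^{\kappa/k}}{\eta}.
\end{equation}
Start from $E_1=\emptyset$ and use (\ref{rec1}) and (\ref{rec2}) alternately. Letting $n\to\infty$ and then $\delta\to 0$ proves the first claim. For the second, note that $\kappa/k\geq\beta$, and take $\delta=An^{-\beta^{t-1}/2}$ and $\eta=A^2n^{-\beta^t/2}$ with $A$ large.\qed

\noindent{\bf Proof of Theorem~\ref{environment}(a): }The distribution $\sigma_{nt}$ is within $|E_t|/n$ of the empirical distribution of the NG states $\bar s_{tl}$. The latter is within $O_P(n^{-1/2})$ of $\sigma_t$. Now apply Lemma~\ref{exceptional}.\qed

For the counterexamples, we need $k$-wise independent variables with prescribed counts. Let $p$ be a distribution on $\{0,\ldots,d\}$. A \emph{$k$-sample} from $p$ is a $k$-wise independent sequence $\xi_1,\ldots,\xi_n$ with marginals $p$. Its \emph{count} is $\sum_m e_{\xi_m}$, where $e_0=0$ and $e_1,\ldots,e_d$ are the unit vectors. A vector $w\in\Z^d$ is \emph{feasible} if its coordinates are nonnegative and sum to at most $n$.

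Let $\nu=n(p_1,\ldots,p_d)$ and $\Sigma$ be the mean and covariance of the count under full independence. Put $v=\min_{1\leq l\leq d}np_l$ and $\tau(w)=\Sigma^{-1/2}(w-\nu)$.

\begin{lemma}\label{counts}
Given $d$ and $k$, there are closed balls $B_1,\ldots,B_J\subset\R^d\setminus\{0\}$ of positive radius with the following property. For each $K\geq 1$, there are $c,v_0>0$ such that the statements below hold whenever $p_0\geq 1/(d+1)$, $\|\nu\|\leq Kv$, and $v\geq v_0$.

(a) Given feasible $w_1,\ldots,w_J$ with $\tau(w_j)\in B_j$, some $k$-sample from $p$ has its count in $\{w_1,\ldots,w_J\}$ almost surely.

(b) Given a feasible $w$, some $k$-sample from $p$ has count $w$ with probability at least $c(1+\|w-\nu\|/\sqrt v)^{-k}$.

(c) Suppose also that $p_0\geq 1/2$. Given a feasible $w$ with $\|w-\nu\|\geq v$, some $k$-sample from $p$ has count $w$ with probability at least $cv^{k^+}\|w-\nu\|^{-k}$.
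\end{lemma}
\noindent{\bf Proof: }Let $\Phi(y)$ list the monomials in $y\in\R^d$ of degrees $1$ to $k$. Let $\bar\Phi$ be the mean of $\Phi\circ\tau$ under the multinomial distribution.

Any distribution on feasible counts under which $\Phi\circ\tau$ has mean $\bar\Phi$ comes from a $k$-sample. To see this, draw the count and arrange the corresponding symbols in uniformly random order. Given the count, the probability of any pattern on $k$ specified positions is a polynomial of degree at most $k$ in the count. Its mean is therefore the same as in the multinomial case.

Let $\Phi^*$ be the mean of $\Phi$ under the standard Gaussian distribution. It is an interior point of the convex hull of $\Phi(\R^d\setminus\{0\})$. Otherwise, separation would give a nonzero, nonnegative polynomial with Gaussian mean zero. Hence there are nonzero $y_1,\ldots,y_J$ and $\eta>0$ such that the convex hull of the $\Phi(y_j)$ contains the ball of radius $3\eta$ about $\Phi^*$. Choose $B_j$ around $y_j$, excluding the origin, so that $\Phi$ stays within $\eta$ of $\Phi(y_j)$ on it. Comparing support functions shows that, for any $y'_j\in B_j$, the convex hull of the $\Phi(y'_j)$ contains the ball of radius $2\eta$ about $\Phi^*$.

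By the Cauchy--Schwarz inequality, $p_0\,{\rm diag}(\nu)\preceq\Sigma\preceq{\rm diag}(\nu)$. So all eigenvalues of $\Sigma$ are of order $v$. The cumulants of order $j\geq 3$ of the standardized multinomial count are $O(v^{1-j/2})$. Thus $\|\bar\Phi-\Phi^*\|\leq\eta$ once $v_0$ is large. It follows that
\begin{equation}\label{hull}
\mbox{every vector within $\eta$ of $\bar\Phi$ is a convex combination of the }\Phi(\tau(w_j)).
\end{equation}
This proves (a). Suitable $w_j$ exist when $v_0$ is large, because $\tau^{-1}(B_j)$ contains a ball of radius of order $\sqrt v$ and lies within $O(\sqrt v)$ of $\nu$.

By (\ref{hull}), there is a constant $\eta'>0$ with the following property. Suppose a nonnegative measure on feasible counts has mass $a\leq\eta'$, and the integral $b$ of $\Phi\circ\tau$ against it has $\|b\|\leq\eta'$. Then the measure can be completed to the count distribution of a $k$-sample. Indeed, $(\bar\Phi-b)/(1-a)$ is within $\eta$ of $\bar\Phi$, so the remaining mass can be placed on the $w_j$.

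For (b), apply this to a mass $\epsilon(1+\|\tau(w)\|)^{-k}$ at $w$, with $\epsilon$ a small constant. For even $k$, part (c) follows from (b).

For odd $k$, put $\lambda=v/\|w-\nu\|\leq 1$, and let $w'$ be $\nu-\lambda(w-\nu)$ rounded down. Its coordinates lie between $0$ and those of $2\nu$, so it is feasible because $p_0\geq 1/2$. With $y=\tau(w)$ and $y'=\tau(w')$, we have
\[
\|\lambda y\|\leq C\sqrt v,\qquad \|y'+\lambda y\|\leq C/\sqrt v.
\]
Place mass $q'=\epsilon v^{-(k-1)/2}$ at $w'$ and mass $q=\lambda^kq'$ at $w$. For a monomial $P$ of degree $j$ with $0\leq j<k$,
\[
q|P(y)|+q'|P(y')|\leq q'\big(|P(\lambda y)|+|P(y')|\big)\leq Cq'v^{j/2}\leq C\epsilon.
\]
For a monomial of the odd degree $k$, the leading terms cancel:
\[
|qP(y)+q'P(y')|=q'|P(y')-P(-\lambda y)|\leq Cq'v^{(k-1)/2}v^{-1/2}\leq C\epsilon.
\]
So the measure can be completed when $\epsilon$ is small. Since $q=\epsilon v^{k^+}\|w-\nu\|^{-k}$, this proves (c).\qed

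We assemble arrays using three elementary facts.
\begin{itemize}
\item[(A1)] Suppose vectors of length $n$ are drawn in succession. Suppose each one, given all previous draws, is $k$-wise independent with a prescribed nonrandom marginal. Then the $n$ rows are $k$-wise independent, and each has the product of these marginals. This follows by successive conditioning. The order of the draws need not be the order of play.
\item[(A2)] A $k$-sample of a finite-valued function of a shock can be lifted to $k$-wise independent shocks. It suffices to draw each shock independently from its conditional distribution given the function's value.
\item[(A3)] Permuting the players uniformly at random makes an array exchangeable and preserves $k$-wise independence.
\end{itemize}

\noindent{\bf Proof of Theorem~\ref{environment}(b): }Write $T=\bar t$, and put
\[
a_t=\frac12+\frac{t-1}{2T}\quad(t\leq T+1),\qquad \beta_t=\max\{\beta,1-a_t\}\in(0,1]\quad(t\leq T).
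\]
We first check that
\begin{equation}\label{slack}
da_t+(1-\beta_t)k^+-ka_{t+1}>0,\qquad t=1,\ldots,T.
\end{equation}
The quantity $da_t+(1-\beta_t)k^+-ka_t$ equals $(d-\kappa)a_t+(k-\kappa)(1-a_t)$ if $\beta_t=\beta$, and $(d-k^-)a_t$ if $\beta_t=1-a_t$. In either case it is at least $(d-\kappa)/2$. This exceeds $k(a_{t+1}-a_t)=k/(2T)$, which proves (\ref{slack}).

\medskip\noindent\emph{The game.} Let $\phi(s)=e_s$, let $G$ be a singleton, and let $\sigma_1$ be uniform. Put $z_1=(1,\ldots,1)/(d+1)$ and $z_t=0$ for $t\geq 2$; these will be the NG aggregates. For each $\ell\geq 1$, take the open cubes of the grid with mesh $\ell\,2^{-\ell/(1-a_t)}$ that lie in the shell
\[
\{z\mid 2^{-\ell}<\|z-z_t\|<2^{1-\ell}\}.
\]
Together they form a countable disjoint family ${\cal Q}_t$. Write $h_Q$ for the side of a cube $Q$. Define
\[
f_t(z)=\min\{{\rm dist}(z,\R^d\setminus Q),\,h_Q/4\}^{\beta_t}\quad\mbox{for }z\in Q\in{\cal Q}_t,
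\]
and $f_t(z)=0$ outside the cubes.

A post-action shock consists of independent pairs $(U_Q,L_Q)$, one for each cube, uniform on $[0,1]\times\{1,\ldots,d\}$. After enumerating the cubes, the shock space is the same in all periods. The next state is $L_Q$ if $z\in Q\in{\cal Q}_t$ and $U_Q<f_t(z)$. It is $0$ otherwise.

If $z$ and $z'$ lie in the same cube, the two outcomes differ with probability $|f_t(z)-f_t(z')|\leq\|z-z'\|^{\beta_t}$. If not, they differ with probability at most $f_t(z)+f_t(z')\leq 2\|z-z'\|^{\beta_t}$. Hence the game lies in ${\cal G}(d,\beta)$. Since $z_t$ belongs to no cube of ${\cal Q}_t$, the NG is concentrated on state $0$ from period $2$ on.

On the concentric cube of half the side of $Q$, the next state is
\[
\xi_Q=L_Q\cdot{\bf 1}\{U_Q<p_Q\},\qquad\mbox{where }p_Q=(h_Q/4)^{\beta_t}.
\]
We call the $n$ players' values of $\xi_Q$ the \emph{column} of $Q$.

\medskip\noindent\emph{Windows and anchors.} Let $n$ be large. Let $n\Sigma_1$ be the multinomial covariance for the uniform distribution. Period $1$ has the $J$ \emph{windows} $z_1+n^{-1/2}\Sigma_1^{1/2}B_j$. Each period $t=2,\ldots,T$ has the single window $n^{a_t-1}[1,2]^d$.

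Each window is obtained from a fixed convex body avoiding the origin by scaling by $n^{a_t-1}$ and translating by $z_t$. It meets boundedly many shells, all with $2^{-\ell}\asymp n^{a_t-1}$. Their cubes have side $h_Q\asymp(\log n)/n$, which is negligible compared with the window's size. By a volume count, each window contains $n^{da_t-o(1)}$ cubes.

For such a cube, let its \emph{anchor} $w_Q$ be an integer vector nearest to $n$ times its center. The anchor is feasible and $w_Q/n\in Q$. If the period-$t$ state count is $w_Q$, then every player's aggregate is within $O(1/n)$ of the center of $Q$. Consequently,
\begin{equation}\label{read}
\mbox{if the period-$t$ count is $w_Q$, the period-$(t+1)$ states are the column of $Q$.}
\end{equation}

\medskip\noindent\emph{The array.} We draw the shocks backward in time, starting from the target $w^{(T+1)}=ne_1$. Suppose we have a feasible target $w^{(t+1)}$ with norm between $n^{a_{t+1}}$ and $2n^{a_{t+1}}$. For a cube $Q$ in a period-$t$ window, the distribution of $\xi_Q$ has
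\[
v=np_Q/d\to\infty,\qquad v=n^{1-\beta_t+o(1)}=o(n^{a_{t+1}}).
\]
So Lemma~\ref{counts}(c) applies with $K=1$. It provides a $k$-sample for this column whose count is $w^{(t+1)}$ with probability at least $n^{(1-\beta_t)k^+-ka_{t+1}-o(1)}$.

Draw these columns independently across cubes, lift them by (A2), and draw all other coordinates of the period-$t$ shocks independently. Call a cube \emph{successful} if its column has count $w^{(t+1)}$. By (\ref{slack}), the expected number of successful cubes in each window is at least $n^c$. By independence, every window contains one except with probability at most $J\exp(-n^c)$, uniformly in the target.

If $t\geq 2$, let $w^{(t)}$ be the anchor of a successful cube in the window. It has the required norm, and we continue. If $t=1$, select a successful cube in each of the $J$ windows. By Lemma~\ref{counts}(a), we can draw the initial states as a $k$-sample from $\sigma_1$ whose count is always one of the $J$ selected anchors. If at any step a window has no successful cube, draw everything that remains independently.

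By (A1), the array is $k$-wise independent. With probability tending to one, no step fails. Then (\ref{read}) shows that the counts in periods $2,\ldots,T+1$ are $w^{(2)},\ldots,w^{(T+1)}$. In particular, all players end in state $1$. Finally, apply (A3).\qed

\section{Technical Developments in Section~\ref{eq}}\label{app-b}

\noindent{\bf Proof of Theorem~\ref{equilibrium}, sufficiency: }Each case of (\ref{threshold}) implies $\kappa\geq d$, so Lemma~\ref{exceptional} applies. Put $E=E_{\bar t+1}$. For each $n$, choose a deviation for each player. These are one-time deviations, or arbitrary ones if the equilibrium is statewise. We compare, on the same array, the $n$ plays in which just one player uses his deviation.

\medskip\noindent\emph{Each deviation follows a script.} Consider the play in which $m$ deviates. Define a script $\chi(m)$ recursively. Let $\chi_t(m)$ be his actual pair, and let $\chi'_t(m)$ be the period-$t$ pair of player $m$ in the $\chi(m)$-system. By (\ref{script}) and induction, every other player has the same path in the actual play as in the $\chi(m)$-system.

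For any script, put
\[
\hat z^\chi_t=\frac{N^\chi_t-\phi(\chi'_t)}{n-1}\in{\cal Z}_t.
\]
The deviator faces $\hat z^{\chi(m)}_t$. Two facts follow. First, his environment $\mu_{tm}$ is within $C|E|/n+O_P(n^{-1/2})$ of $\mu_t$, uniformly in $m$. Second, if $m\notin E$, then $\chi'_t(m)=\bar u_{tm}$, and his actual transitions are unchanged when his aggregate is replaced by $z_t$.

\medskip\noindent\emph{Decomposing the payoff.} For $t<\bar t$, let
\[
D_t(u,i,g)=\psi_t(u,\mu_t)+V_{t+1}(F_t(u,i,g))-V_t(u).
\]
By (\ref{value}), this has mean zero under $\iota\times\gamma$ for every $u$. Let $u^\circ_{tm}$ consist of the deviator's actual state and the action that the policy prescribes there under $g_{tm}$. For $m\notin E$, telescoping gives
\begin{equation}\label{telescope}
\begin{split}
\sum_t\psi_t(\chi_t(m),\mu_t)={}&V_1(\bar u_{1m})+\sum_t\big[V_t(\chi_t(m))-V_t(u^\circ_{tm})\big]\\
&+\sum_{t<\bar t}D_t(\chi_t(m),i_{tm},g_{t+1,m}).
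\end{split}
\end{equation}
Each bracket is almost surely nonpositive. For a statewise equilibrium this is immediate. For a one-time deviation, only one bracket can be nonzero. In that period the player's state is $\bar s_{tm}$, and $(\bar s_{tm},g_{tm})$ has distribution $\sigma_t\times\gamma$, so the equilibrium condition applies.

\medskip\noindent\emph{Reports do not predict the last sum.} We claim that, for each $t<\bar t$,
\begin{equation}\label{noforecast}
\frac1n\sum_{m\notin E}D_t(\chi_t(m),i_{tm},g_{t+1,m})\to 0\quad\mbox{in probability}.
\end{equation}
Fix a nonrandom report vector $\hat z\in\Lambda_n^R$. Let $U_{t'm}(\hat z)$ be the period-$t'$ pair obtained when player $m$ uses his deviation, is shown the reports $\hat z$, and moves under the NG aggregates. This depends only on his own history through $g_{t'm}$. For a script $\chi$, define
\[
Y_m(\chi,\hat z)={\bf 1}\big\{U_{t'm}(\hat z)=\chi_{t'}\mbox{ and }\bar u_{t'm}=\chi'_{t'}\mbox{ for all }t'\leq t\big\}\cdot D_t(\chi_t,i_{tm},g_{t+1,m}).
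\]
These variables are bounded and $k$-wise independent across $m$. They are centered because $(i_{tm},g_{t+1,m})$ is independent of the earlier part of $\omega_m$.

Write $\hat z^\chi=(\hat z^\chi_{t'})_{t'\in R}$. For $m\notin E$, the indicator in $Y_m(\chi,\hat z^\chi)$ equals one exactly when $\chi$ agrees with $\chi(m)$ through period $t$. This follows by induction on the period. Agreement before $t'$ implies that the two systems have the same totals $N$ through $t'$. The equality $\chi'_{t'}=\bar u_{t'm}$ is the same as $\chi'_{t'}=\chi'_{t'}(m)$. When it also holds, $\hat z^\chi$ gives the true reports through $t'$, and so $U_{t'm}(\hat z^\chi)=\chi_{t'}(m)$.

Choose one script extending each initial segment of length $t$. Up to an error $O(|E|/n)$, the left-hand side of (\ref{noforecast}) is the sum of $n^{-1}\sum_{m=1}^nY_m(\chi,\hat z^\chi)$ over these boundedly many scripts.

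By Lemma~\ref{exceptional}, there are nonrandom $\delta_n\to 0$, with $\delta_n\geq 1/n$, such that $\Pp(\max_{t'}\rho_{t'}>\delta_n)\to 0$. When $\beta=1$, we take $\delta_n=n^{-1/2}\log n$. With probability tending to one, every $\hat z^\chi$ lies in
\[
{\cal H}_n=\{\hat z\in\Lambda_n^R\mid\|\hat z_{t'}-z_{t'}\|\leq\delta_n\mbox{ for all }t'\in R\}.
\]
We have $|{\cal H}_n|\leq(3n\delta_n)^{rd}$, which is $o(n^{k^-})$ in each case of (\ref{threshold}). By Lemma~\ref{moments}(a) and a union bound, for every $\eta>0$,
\[
\Pp\left(\max_{\hat z\in{\cal H}_n}\left|\frac1n\sum_{m=1}^nY_m(\chi,\hat z)\right|>\eta\right)\leq C|{\cal H}_n|\,\eta^{-2k^-}n^{-k^-}\to 0.
\]
This proves (\ref{noforecast}).

Now average (\ref{telescope}) over the players and take expectations. All terms are bounded, $\E|E|/n\to 0$, and payoffs are continuous in $\mu$. Hence the deviators' average expected payoff is at most $\int V_1\,d\mu_1+o(1)$. Without deviations the brackets vanish, and the average expected payoff equals $\int V_1\,d\mu_1+o(1)$. Choosing each deviation within $1/n$ of optimal shows that the average regret tends to zero.\qed

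\noindent{\bf Proof of Theorem~\ref{equilibrium}, necessity: }Suppose first that $r=0$ and $\kappa<d$. Take the game and arrays of Theorem~\ref{environment}(b), with horizon $T$. Introduce actions $0$ and $1$ that affect neither $\phi$ nor the transitions. Append a period $T+1$ with independent shocks, a constant transition, and payoff
\[
x\cdot\big(2\mu(\{1\}\times X)-1\big).
\]
Let all other payoffs be zero. Always playing $0$ is a statewise equilibrium. In the finite game, playing $1$ in the last period has an expected gain tending to $1$.

Now suppose that $r\geq 1$ and (\ref{threshold}) fails. If $\beta=0$, replace it by $1/2$. This leaves (\ref{threshold}) unchanged and only shrinks the class of games. Put $a_j=1-\beta^j/2$ for $j\geq 0$, and choose an integer $H\geq 0$ with
\begin{equation}\label{capacity}
rd\,a_H\geq k^-.
\end{equation}
A large $H$ works when $\beta<1$, and $H=0$ works when $\beta=1$.

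\medskip\noindent\emph{The game.} Let $S=\{0,\ldots,d\}$, $X=\{0,1\}$, and $\phi(s,x)=e_s$. Let $\sigma_1$ be uniform, let $i$ be uniform on $[0,1]$, and let $g$ be an infinite sequence of fair bits. Below, a superscript $l$ denotes the $l$th coordinate of a vector. Put $\zeta_0=(1,\ldots,1)/(d+1)$ and $\zeta_j=0$ for $j\geq 1$.

Play begins with $r$ phases, each consisting of periods that we call stages $0,\ldots,H$. At a stage $j<H$, a player in state $0$ moves to state $l\geq 1$ if
\[
0\leq i-\frac{l-1}{d}<\frac{\min\{1,|z^l-\zeta_j^l|^\beta\}}{2d}.
\]
In all other cases the next state is $0$. Stage $H$ is reported, and in it $i$ selects a uniformly distributed next state, regardless of $(s,x,z)$.

The phases are followed by a guessing period. There the next state is ${\bf 1}\{x=b\}$, where $b={\bf 1}\{i>1/2\}$. A final period, with a constant transition, pays $1$ in state $1$. All other payoffs are zero.

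This game lies in ${\cal G}(d,\beta)$. Always playing $0$ is a statewise equilibrium, and it earns $1/2$ in expectation under every array.

\medskip\noindent\emph{Sending a message through a phase.} Let
\[
{\cal W}=\Z^d\cap\big(n\zeta_H+n^{a_H}[1,2]^d\big).
\]
We show that, for large $n$ and any $w_H\in{\cal W}$, the draws governing a phase can be made as in (A1) so that its stage-$H$ count is $w_H$ with probability at least $c$.

We first construct targets $w_j$ backward, keeping each coordinate of $w_j-n\zeta_j$ positive and of order $n^{a_j}$. Given $w_{j+1}$, put
\[
y^l=(w_{j+1}^l/n)^{1/\beta}\asymp n^{a_j-1}.
\]
Since $y\to 0$, the intermediate value theorem gives $\lambda\in[1,(4d(d+1))^{1/\beta}]$ with
\[
\lambda^\beta\Big(1-\sum_l(\zeta_j^l+\lambda y^l)\Big)=2d.
\]
Let $w_j$ be an integer vector nearest to $n(\zeta_j+\lambda y)$.

Suppose the stage-$j$ count is $w_j$. The $n_0=n-\sum_lw_j^l$ players in state $0$ all face the aggregate $w_j/(n-1)=\zeta_j+\lambda y+O(1/n)$. Since $y^l\geq cn^{-1/2}$, the mean $\nu$ of their next count satisfies
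\[
\nu^l=\frac{n_0}{2d}\big(\lambda y^l+O(1/n)\big)^\beta=w_{j+1}^l\big(1+O(n^{-1/2})\big).
\]
Thus all coordinates of $\nu$ are of order $v\asymp n^{a_{j+1}}$, and $\|w_{j+1}-\nu\|=O(\sqrt v)$. Apply Lemma~\ref{counts}(b) and (A2) to these $n_0\asymp n$ players, and draw the other players' shocks independently. The next count is then $w_{j+1}$ with probability at least $c$.

Similarly, $\|w_0-n\zeta_0\|=O(\sqrt n)$. So the stage-$0$ states can be drawn as a $k$-sample from the uniform distribution with count $w_0$ with probability at least $c$. These are the initial states in the first phase, and functions of the preceding period's shocks in later phases. If a target is missed, make the remaining draws for that phase independently. Multiplying the $H+1$ conditional probabilities proves the assertion. All constants are uniform in $w_H$.

\medskip\noindent\emph{The array.} Call an element of ${\cal W}^r$ a \emph{message}. By (\ref{capacity}), there are at least $cn^{k^-}$ messages. We draw the guessing period's shocks first. Draw its post-action shocks independently, obtaining bits $b_m$.

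Independently for each message $M$, draw a $k$-sample $(\xi^M_m)_m$ of fair bits that is identically zero with probability $q\geq cn^{-k^-}$. Such a sample exists by Lemma~\ref{counts}(c) in dimension one, with $v=n/2$ and $w=0$. Chebyshev's inequality gives $q\leq 1/n$. Assign a distinct coordinate of $g$ to each message, and set that coordinate to
\[
g^M_m=b_m+\xi^M_m\pmod 2.
\]
Draw the other coordinates independently. For any $k$ players, these shocks have the required product distribution.

Let ${\cal S}$ be the set of messages whose samples are identically zero. Then
\[
\Pp({\cal S}\neq\emptyset)\geq 1-\exp(-q|{\cal W}|^r)\geq c.
\]
If ${\cal S}$ is nonempty, send its first message through the $r$ phases, one component in each, using fresh randomness. Draw all variables not yet specified independently. By (A1), the array is $k$-wise independent.

\medskip\noindent\emph{The deviation.} From each report and his own state, player $m$ recovers the count $(n-1)z_{tm}+e_{s_{tm}}$. Let $\hat M$ be the tuple of these $r$ counts if it is a message, and a fixed message otherwise. In the guessing period, he plays $g^{\hat M}_m$. This guess is correct exactly when $\xi_m^{\hat M}=0$.

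By construction, $\Pp(\hat M\in{\cal S})\geq c$. Given ${\cal S}$, the message $\hat M$ is independent of the samples $\xi^M$. Also, for $M\notin{\cal S}$,
\[
\Pp(\xi^M_m=0\mid{\cal S})=\frac{1/2-q}{1-q}\geq\frac12-q.
\]
His expected payoff is therefore at least $1/2+\Pp(\hat M\in{\cal S})/2-q$. So every player's regret is bounded away from zero. All players use the same deviation, so this remains true after applying (A3).\qed

\section{Technical Developments in Section~\ref{stationary}}\label{app-c}

\noindent{\bf Proof of Theorem~\ref{stationary-thm}: }Let $\bar\psi$ bound $|\psi|$. Truncate the game at a horizon $T$, and replace its period-$T$ payoff by $\alpha^{T-1}V(s,x)$. The truncated game has values $V_t=\alpha^{t-1}V$, so the stationary policy is a Markov equilibrium of it.

Along any play, total payoffs in the two games differ by at most $2\alpha^{T-1}\bar\psi/(1-\alpha)$. Under the hypothesis of (a), Theorem~\ref{equilibrium} therefore gives
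\[
\limsup_{n\to\infty}\Reg_n\leq\frac{4\alpha^{T-1}\bar\psi}{1-\alpha}.
\]
Letting $T\to\infty$ proves (a). If $k_n\to\infty$, then eventually $k_n\geq 2Td$. The same argument, with $r=T$ and $\beta=0$, proves sufficiency in (b).

For necessity, let $S=I=\{0,\ldots,d\}\times\{0,1\}$, $X=\{0,1\}$, and $\alpha=1/2$. For a state $(l,b')$, let $\phi=e_l$ and $\psi=b'$. Let the shock $i=(\xi,b)$ be uniform, let the next state be $(\xi,{\bf 1}\{x=b\})$, and let $g$ be a sequence of fair bits. Transitions do not depend on the aggregate, so (C$_\beta$) holds. Always playing $0$, together with the uniform distribution, is a stationary equilibrium.

Suppose $k_n\leq k$ for infinitely many $n$, and choose $r$ with $rd\geq k$. For these $n$, use the construction of Appendix~\ref{app-b} with $H=0$, for which (\ref{capacity}) holds. The first components of the states in periods $1,\ldots,r$ carry the message, and period $r+1$ is the guessing period. Draw all other shocks independently. The array is $k$-wise independent, and hence $k_n$-wise independent. The deviation gains at least $c\,\alpha^{r+1}$ for all large $n$ in this subsequence, so $\Reg_n$ does not tend to zero.\qed

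\end{document}
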